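# HOW MUCH OF THE SUBSPACE MUST ROBUST PCA REMEMBER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online Robust PCA (RPCA) algorithms store an $r$-dimensional subspace of $\mathbb{R}^n$ and use it to remove $s$ outliers from each new frame. Their memory, about $nr$ numbers, is considered optimal because the subspace takes that much room to write down. Many applications, however, only ask for the outliers. We study how many bits must be retained to recover the outliers within $\gamma\xi$ under every perturbation of norm at most $\xi$. No structure is imposed on the algorithm. For polynomially small $\xi$ and a wide range of $\gamma$, the answer has order $(nr/\gamma^2)\log(1/\xi)$ whenever $r\ge3$. The lower bound holds even for deciding whether a frame contains one outlier. For $r=1$ the answer drops to order $(\sqrt{ns}/\gamma)\log(1/\xi)$, which is below what linear sketches can achieve.

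***Index Terms*—** Online Robust PCA, memory lower bounds, stable sparse recovery

## 1. INTRODUCTION

RPCA splits data into a low-rank part and a sparse part [1]. In video, these are the background and the foreground. The online algorithms MERoP [2] and NORST [3] keep an estimate of the background subspace. They project each frame onto its orthogonal complement and recover the foreground by compressive sensing (CS). Their memory is within logarithmic factors of $nr$, and [2] calls this nearly optimal since $nr$ numbers are needed to output a subspace.

That argument does not apply to a user who only wants the foreground. Such a user has the whole current frame, background included, and needs to remember just enough to notice what does not belong in it. We ask how much this is.

**Problem Statement.** A frame is a vector
$$y=\ell+x+w,\qquad \ell\in\mathrm{span}(P),\quad\|\ell\|\le1,\quad|\mathrm{supp}(x)|\le s,\quad\|w\|\le\xi. \tag{1}$$
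Here $P$ is an $n\times r$ matrix with orthonormal columns, which we identify with its span, and $0<\xi\le1/2$. The term $w$ represents noise, or a change of the subspace that has not yet been tracked.

Let $\mathcal G$ be a family of $r$-dimensional subspaces, and let $\gamma\ge1$. An *$M$-bit separator* for $\mathcal G$ consists of a measurable map $\mathrm{enc}:\mathcal G\to\{0,1\}^M$ and an arbitrary map $\mathrm{dec}$ such that
$$\|\mathrm{dec}(\mathrm{enc}(P),y)-x\|\le\gamma\xi \tag{2}$$
for every $P\in\mathcal G$ and every frame (1). We call $\mathrm{enc}(P)$ the *summary*, and write $M(\mathcal G)$ for the least possible $M$.

For an online algorithm, the summary is its state after training, and dec is its treatment of the next frame. Lower bounds on $M(\mathcal G)$ therefore hold with unlimited clean training data, time and scratch space. The projected CS step of MERoP satisfies (2) with constant $\gamma$ when $P$ is dense and $\xi$ is small, by [4]. It uses $O(nr\log(n/\xi))$ bits.

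We write $'$ for transpose, $\|\cdot\|$ for the Euclidean or operator norm, $z_T$ for the restriction of $z$ to $T$, and $z_{-i}$ for $z$ with entry $i$ removed. The letters $c,C$ denote positive absolute constants that may change between uses.

**Contributions.** (i) For $r\ge3$ we show that order $nr/\gamma^2$ numbers are necessary, already when $s=1$. So the memory of MERoP is nearly optimal for the guarantee (2), whether or not the subspace is output. (ii) We match this bound, which determines the trade-off between memory and noise amplification. (iii) For $r=1$ we show that order $\sqrt{ns}/\gamma$ numbers are necessary and sufficient. The case $r=2$ remains open.

## 2. ALGORITHMS AND MAIN RESULTS

### 2.1. Two Summaries

The first summary works for any rank. We fix a long list of matrices with $O(n/\gamma^2)$ rows, and store the index of one that nearly annihilates $P$ and is well conditioned on sparse vectors. The decoder performs sparse recovery with that matrix.

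The second summary, Algorithm 1, is for $r=1$. Two backgrounds can be confused only if their difference is close to a sparse vector. At scale $\rho$, these differences form the set
$$K_\rho=\{x+w:\ |\mathrm{supp}(x)|\le2s,\ \rho\le\|x\|\le2\rho,\ \|w\|\le20\rho/\gamma\}.$$
We cover a net of the sphere by sets that have no difference in $K_\rho$. Each set is carved out of many cells that are narrow along every axis and have small surface area. The summary names the set, without saying which cell contains the background.

**Algorithm 1** (rank one, with parameter $\kappa$)

1. *Fixed in advance:* a $\xi$-net $\mathcal U$ of the unit sphere, and unit vectors $h_1,h_2,\dots$. For each $\rho=2^k\gamma\xi\le1$ with $k=0,1,\dots$, also fix sets $S_{\rho,1},S_{\rho,2},\dots$ that cover $\mathcal U$, none of which has a difference in $K_\rho$.
2. *Encode:* choose a unit vector $u$ spanning $P$, and its nearest point $u^\circ\in\mathcal U$. Store the first $j$ with $h_j'u^\circ\ge3\kappa$. For each $\rho$, store the first $j$ with $u^\circ\in S_{\rho,j}$.
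3. *Decode:* find any representation (1) of $y$ whose subspace lies in $\mathcal G$ and has the stored summary. Return its sparse part.

### 2.2. Assumptions and Main Results

**Large families.** Call $\mathcal G$ *large* if it contains a uniformly random $r$-dimensional subspace with probability at least $1/2$. The lower bounds hold for every large family, so they do not depend on exceptional subspaces.

**Denseness.** The upper bounds use the coefficient $\kappa_{2s}(P)=\max_{|T|\le2s}\|I_T'P\|$ from [5]. Let $\mathcal G_r(\kappa)=\{P:\kappa_{2s}(P)\le\kappa\}$. The incoherence and outlier assumptions of [2] give $\kappa_{2s}^2\le0.18$, so their subspaces lie in $\mathcal G_r(1/2)$. By (4) below and a union bound over $T$, the family $\mathcal G_r(\kappa_*)$ is large for
$$\kappa_*=C_0\sqrt{(r+s\log(en/s))/n},$$
where $C_0$ is a suitable absolute constant.

**Noise amplification.** The upper bounds assume
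$$C\le\gamma\le\frac{c\sqrt{n/s}}{\log(en/s)}. \tag{3}$$
In this range, $s\log(en/s)$ is at most a small multiple of both $n/\gamma^2$ and $\sqrt{ns}/\gamma$.

**Theorem 2.1 (Lower bound).** *Let $\mathcal G$ be large and $s\ge1$. If $r\ge4$, then*
$$M(\mathcal G)\ge c\,\frac{nr}{\gamma^2}\log\frac{c}{\gamma^2\xi\sqrt n}-2.$$
*If $r=3$, the same holds with $\sqrt\xi$ in place of $\xi$.*

**Theorem 2.2 (Upper bound).** *Under (3), for every $r$,*
$$M(\mathcal G_r(1/2))\le C\,\frac{nr}{\gamma^2}\log\frac n\xi.$$

**Theorem 2.3 (Square-root law).** *(a) For every $r$ and every large $\mathcal G$,*
$$M(\mathcal G)\ge\frac{\sqrt{ns}}{12\gamma}\log_2\frac{\sqrt s}{360\gamma\xi\sqrt n}-2.$$
*(b) Assume (3), $\kappa\le1/\gamma$ and $\xi\ge2^{-n}$. Then Algorithm 1, with suitable lists, gives*
$$M(\mathcal G_1(\kappa))\le C\,\frac{\sqrt{ns}}{\gamma}\log\frac1\xi+C\kappa^2n.$$

**Corollary 2.4.** *Assume (3), $n\ge C$ and $2^{-n}\le\xi\le n^{-4}$. Then, up to absolute constant factors,*
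$$M(\mathcal G_r(\kappa_*))\asymp\begin{cases}(\sqrt{ns}/\gamma)\log(1/\xi),&r=1,\\[2pt] (nr/\gamma^2)\log(1/\xi),&3\le r\le cn.\end{cases}$$

*Proof:* The theorems are proved in Section 4. In the corollary, $\gamma\le\sqrt n$ and $\xi\le n^{-4}$, so every logarithm in the theorems has order $\log(1/\xi)$. Also $\kappa_*\le1/2$. When $r=1$, (3) gives $\kappa_*\le1/\gamma$ and $\kappa_*^2n\le C\sqrt{ns}/\gamma$. ∎

**Remark 2.5 (Detection).** Theorem 2.1 also holds for a decoder that outputs one bit, distinguishing $x=0$ from a single outlier of magnitude above $2\gamma\xi$. Its proof uses the decoder only through Lemma 4.1 with $|T|=1$, and the proof of that lemma applies to such a decoder.

**Remark 2.6 (When memory becomes necessary).** A unit background has root-mean-square entry $1/\sqrt n$. For constant $\gamma$ and $r\ge4$, Theorem 2.1 gives $\Omega(nr)$ bits once the target error $\gamma\xi$ is a small constant fraction of this. Some such condition is needed: keeping the $s$ largest entries of $y$ uses no memory and has error at most $2\kappa_{2s}(P)+2\xi$.

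**Remark 2.7 (Randomization).** Suppose a randomized separator is correct on all frames simultaneously with probability at least $1/2$, over its coins and a uniform $P$. Fixing the coins shows that it obeys the same lower bounds, even if the coins are stored for free.

## 3. DISCUSSION

Existing space lower bounds for streaming PCA, such as [6], concern algorithms that output a subspace, as does the argument in [2]. Feng and Woodruff [7] recover a sparse plus low-rank matrix against a computationally bounded adversary who sees the algorithm's state. They reconstruct the low-rank part, and their space bound contains the term $nr$.

Recovering outliers from compressed frames is an established idea. It appears in compressive background subtraction [8], in compressive ReProCS [5], and in the work of Mardani, Mateos and Giannakis [9]. Theorem 2.2 is a routine combination of the parity-check view of Candès and Tao [10] with a covering argument. We include it to show that Theorem 2.1 is tight.

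The closest earlier result is due to Cohen, Dahmen and DeVore [11]. They prove that uniform $\ell_2/\ell_2$ sparse recovery with factor $\gamma$ needs order $n/\gamma^2$ *linear measurements*, already for $s=1$. In our problem the summary is arbitrary and the decoder sees the entire frame, so their theorem does not apply. Theorem 2.3 shows that its conclusion actually fails for $r=1$.

Theorem 2.1 shows that the conclusion returns for $r\ge3$. We first turn any summary into smooth nonlinear parity checks. We then average their Jacobians over a slice of the subspace. This yields a linear parity check for a direction that the slice does not reveal, and a trace argument like that of [11] finishes the proof.

Several ingredients are borrowed. The link between side information and graph coloring is due to Witsenhausen [12]. Lemma 4.2 adapts McShane's extension formula [13]. Lemma 4.3 is the classical smoothing property of the Radon transform [14]. Lemma 4.5 uses the trigonometric construction behind "spherical cubes" [15, 16], and the random carving of cells follows the metric partitions of [17].

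The results have three limitations.

- For $r=2$ we only have the bounds of Theorems 2.2 and 2.3(a).
- The upper bounds count retained bits. We do not claim efficient algorithms or small memory during training.
- The lower bounds need correctness on all frames, which projected CS provides. They do not cover guarantees that hold only with high probability for each fixed frame.

## 4. PROOFS

### 4.1. Preliminaries

For an $a\times b$ standard Gaussian matrix $F$ and $t>0$, each of the following fails with probability at most $e^{-t^2/2}$ [18, Theorem II.13]:
$$\|F\|\le\sqrt a+\sqrt b+t,\qquad \sigma_{\min}(F)\ge\sqrt a-\sqrt b-t\quad(a\ge b). \tag{4}$$

We also use a *covering principle*. Suppose a random object serves each of $N$ items with probability at least $\beta$. Then some list of $\lceil\beta^{-1}\log(2N)\rceil$ objects serves all of them. This follows from a union bound over independent draws.

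For both lower bounds, fix an $M$-bit separator for a large family. Let $F$ be an $n\times r$ standard Gaussian matrix. Its span is uniform, and $\|F\|\le4\sqrt n$ except with probability $e^{-2n}<1/4$. By the pigeonhole principle and inner regularity, there is a compact set $\mathcal A$ of matrices of norm at most $4\sqrt n$, whose spans all have the same summary, with
$$\Pr(F\in\mathcal A)\ge2^{-M-2}. \tag{5}$$
Put $t_0=6\xi\sqrt n$.

**Lemma 4.1.** *Let $z,\tilde z$ have norm at most $6\sqrt n$ and lie in the spans of two members of $\mathcal A$. If $|T|\le s$ and $t\ge t_0$, then*
$$\|(z-\tilde z)_{T^c}\|\le t\quad\Longrightarrow\quad\|(z-\tilde z)_T\|\le2\gamma t.$$

*Proof.* The vectors $\ell=\xi z/t$ and $\tilde\ell=\xi\tilde z/t$ have norm at most one. Split $\ell-\tilde\ell=x+w$ into its parts on $T$ and $T^c$, so that $\|w\|\le\xi$. The frame $y=\ell=\tilde\ell+x+w$ has two representations (1) with the same summary. The decoder's output is therefore within $\gamma\xi$ of both $0$ and $x$. Hence $\|x\|\le2\gamma\xi$. ∎

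### 4.2. Proof of Theorem 2.1

Let $\mathcal N$ be the set of $n\times n$ matrices with unit diagonal and squared Frobenius norm at most $65\gamma^2n$. This set is convex.

**Lemma 4.2 (Smooth parity checks).** *Let $E\subset\mathbb R^n$ be nonempty and bounded, let $t>0$, and put $\delta=2\gamma t$. Suppose that for all $z,\tilde z\in E$ and all $i$,*
$$\|z_{-i}-\tilde z_{-i}\|\le t\quad\Longrightarrow\quad|z_i-\tilde z_i|\le\delta.$$
*Then there is a smooth map $G:\mathbb R^n\to\mathbb R^n$ such that, for all $z\in E$, we have $\|G(z)\|_\infty\le\delta$ and the Jacobian $DG(z)$ lies in $\mathcal N$.*

*Proof.* Choose a nondecreasing Lipschitz function $\psi$ with $\psi(d)=8\gamma d$ on $[0,3t/4]$ and $\psi(7t/8)\ge\mathrm{diam}(E)+\delta$. Fix $i$ and define, for $y\in\mathbb R^{n-1}$,
$$f(y)=\inf_{\tilde z\in E}\big[\tilde z_i+\psi(\|y-\tilde z_{-i}\|)\big].$$
This function is finite and continuous.

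Fix $z\in E$, and let $y$ lie in the ball $B$ of radius $t/8$ about $z_{-i}$. The choice $\tilde z=z$ gives $f(y)\le z_i+\delta/2$. For a general $\tilde z$, put $d=\|y-\tilde z_{-i}\|$.

- If $d>7t/8$, the bracket is at least $z_i+\delta$, by the choice of $\psi$.
- If $d\le7t/8$, the hypothesis gives $\tilde z_i\ge z_i-\delta$. The bracket is then at least $z_i-\delta$. It is at least $z_i+\delta$ if also $d\ge t/2$.

Thus $|f-z_i|\le\delta$ on $B$, and only points with $d<t/2$ matter in the infimum. For such a point, $\tilde z_{-i}$ is within $3t/4$ of all of $B$. It follows that $f$ is $8\gamma$-Lipschitz on $B$.

Let $\bar f$ be the convolution of $f$ with a smooth probability density supported in the centered ball of radius $t/16$. Set $G_i(z)=z_i-\bar f(z_{-i})$. On $E$ we get $|G_i|\le\delta$, $\partial_iG_i=1$ and $\|\nabla G_i\|^2\le1+64\gamma^2\le65\gamma^2$. ∎

A function that is small on a subspace can still have large derivatives along it. The next lemma shows that averaging removes them.

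For $q\in\{2,3\}$, fix a smooth radial function $\phi$ on $\mathbb R^q$ that is positive on the open unit ball and zero elsewhere. For a unit vector $\omega$ and $p\in\mathbb R$, let $Rh(\omega,p)$ be the integral of $h$ over the hyperplane $\{b:\omega'b=p\}$. For $|p|\le1/2$, define the weighted average
$$\langle h\rangle_{\omega,p}=R(\phi h)(\omega,p)\big/R\phi(\omega,p).$$

**Lemma 4.3 (Averaging).** *Let $g$ be smooth, with $|g|\le\delta$ and $\|\nabla g\|\le\Lambda$ on the unit ball of $\mathbb R^q$. For $(\omega,p)$ uniform on $S^{q-1}\times[-\frac12,\frac12]$,*
$$\mathbb E\,\langle\omega'\nabla g\rangle_{\omega,p}^2\le\begin{cases}C\delta^2,&q=3,\\ C\delta(\delta+\Lambda),&q=2.\end{cases}$$

*Proof.* Put $h=\phi g$. Then
$$R(\phi\,\omega'\nabla g)=\partial_pRh-R(g\,\omega'\nabla\phi).$$
The last term is at most $C\delta$ in magnitude, and $R\phi\ge c$ for $|p|\le1/2$. The Fourier transform of $p\mapsto Rh(\omega,p)$ is $\tau\mapsto\hat h(\tau\omega)$. By Plancherel's theorem and polar coordinates,
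$$\iint|\partial_pRh|^2\,dp\,d\omega=C\iint\tau^2|\hat h(\tau\omega)|^2\,d\tau\,d\omega=C\int_{\mathbb R^q}\|\zeta\|^{3-q}|\hat h(\zeta)|^2\,d\zeta.$$
For $q=3$ this is $C\|h\|_{L^2}^2\le C\delta^2$. For $q=2$, Cauchy–Schwarz bounds it by $C\|h\|_{L^2}\|\nabla h\|_{L^2}\le C\delta(\delta+\Lambda)$. ∎

**Lemma 4.4.** *Let $N\in\mathcal N$ and $k=\lceil n/(260\gamma^2)\rceil$. Let $v$ be Gaussian with any mean and covariance $\sigma^2I$, where $\sigma^2\ge4/5$. For every $\theta>0$,*
$$\Pr(\|Nv\|\le\theta\sqrt n)\le(C\gamma\theta)^k.$$

*Proof.* Suppose that exactly $j$ singular values of $N$ are at least $1/2$. The trace is at most the sum of the singular values, so
$$n=\mathrm{tr}\,N\le n/2+\sqrt j\,\|N\|_F.$$
Hence $j\ge k$. On the event in question, the projection of $v$ onto the top $k$ right singular vectors has norm at most $2\theta\sqrt n$. This projection has density at most $(2\pi\sigma^2)^{-k/2}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So the probability is at most $(C\theta\sqrt{n/k})^k\le(C\gamma\theta)^k$. ∎

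We now prove the theorem. Take $q=3$ if $r\ge4$, and $q=2$ if $r=3$. Select $J=\lfloor r/(q+1)\rfloor\ge r/7$ disjoint blocks of $q+1$ columns. Fix one block and write it as $[u,U]$, where $U$ has $q$ columns. Let $\mathcal B$ be the projection of $\mathcal A$ onto this block. We bound the Gaussian measure of $\mathcal B$.

*Step 1: one nonlinear check for all of $\mathcal B$.* Let
$$E=\{u+Ub:\ [u,U]\in\mathcal B,\ \|b\|\le1\}.$$
Its points have norm at most $4\sqrt{2n}\le6\sqrt n$. By Lemma 4.1, it satisfies the hypothesis of Lemma 4.2 with $t=t_0$ and $\delta=12\gamma\xi\sqrt n$. Fix the resulting map $G$.

*Step 2: a linear check.* For any block $[u,U]$ and any $(\omega,p)$, define
$$N=\big\langle b\mapsto DG(u+Ub)\big\rangle_{\omega,p},\qquad v=U\omega.$$
Suppose that $[u,U]\in\mathcal B$. Then $N\in\mathcal N$ by convexity. On the unit ball, the functions $g_i(b)=G_i(u+Ub)$ satisfy $|g_i|\le\delta$ and $\|\nabla g_i\|\le36\gamma\sqrt n$. Moreover, $(Nv)_i=\langle\omega'\nabla g_i\rangle_{\omega,p}$. Summing Lemma 4.3 over $i$ gives $\mathbb E_{\omega,p}\|Nv\|^2\le\theta^2n/2$, where
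$$\theta=C\gamma\xi\sqrt n\quad(q=3),\qquad\theta=C\gamma\sqrt{\xi n}\quad(q=2).$$
By Markov's inequality, each member of $\mathcal B$ has $\|Nv\|\le\theta\sqrt n$ for at least half of the pairs $(\omega,p)$. By Fubini's theorem, there is a fixed pair $(\omega,p)$ for which a Gaussian block satisfies
$$\Pr\big(N\in\mathcal N,\ \|Nv\|\le\theta\sqrt n\big)\ge\tfrac12\Pr(\mathcal B). \tag{6}$$

*Step 3: the check does not reveal $v$.* On the hyperplane $\omega'b=p$,
$$u+Ub=(u+pv)+U(I-\omega\omega')b.$$
So $N$ is a function of $u+pv$ and $U(I-\omega\omega')$. Conditionally on these two quantities, $v$ is Gaussian with covariance $I/(1+p^2)$. Lemma 4.4, applied conditionally, bounds the left side of (6) by $(C\gamma\theta)^k$. Since $k\ge1$, enlarging $C$ gives $\Pr(\mathcal B)\le(C\gamma\theta)^k$.

The blocks are independent, so (5) yields
$$2^{-M-2}\le(C\gamma\theta)^{kJ}.$$
We have $kJ\ge cnr/\gamma^2$. Taking logarithms proves the theorem when the logarithm in its statement is positive, and otherwise there is nothing to prove. ∎

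### 4.3. Proof of Theorem 2.2

Let $m=\lceil C_1n/\gamma^2\rceil$ for a large constant $C_1\ge72^2$. By (3), $C_1s\log(en/s)\le m\le n$. Call an $m\times n$ matrix $H$ *good* if $\|H\|\le4\sqrt n$ and $\|Hx\|\ge\sqrt m\|x\|/4$ for all $2s$-sparse $x$.

Fix $P\in\mathcal G_r(1/2)$ and put $\Psi=I-PP'$. For a standard Gaussian $H$, the matrices $HP$ and $H\Psi$ are independent. Consider two events.

- Every entry of $HP$ has magnitude at most $\xi/(8n)$, so that $\|HP\|\le\xi/8$. This has probability at least $(c\xi/n)^{mr}$.
- We have $\|H\Psi\|\le3\sqrt n$, and $\|H\Psi x\|\ge\sqrt m\|\Psi x\|/2$ for all $2s$-sparse $x$. This has probability at least $1/2$, by (4) and a union bound over supports.

Since $\|\Psi x\|\ge(\sqrt3/2)\|x\|$ for $2s$-sparse $x$, the two events together make $H$ good.

The basis matrices of members of $\mathcal G_r(1/2)$ contain a $\xi$-net, in operator norm, of size at most $(3/\xi)^{nr}$. The covering principle gives a list that contains, for each net point $P_0$, a good $H$ with $\|HP_0\|\le\xi$. An index into this list takes at most $Cmr\log(n/\xi)$ bits.

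Encode $P$ by the index assigned to its nearest net point. Then $\|HP\|\le5\xi\sqrt n$, so every frame satisfies $\|H(y-x)\|\le9\xi\sqrt n$. The decoder returns any $s$-sparse $\hat x$ that satisfies this inequality. As $H$ is good,
$$\|\hat x-x\|\le72\xi\sqrt{n/m}\le\gamma\xi.\qquad∎$$

### 4.4. Proof of Theorem 2.3(a)

Let $D$ be the set of first columns of members of $\mathcal A$. Let $D_t$ be its closed $t$-neighborhood, and $V(t)$ the Gaussian measure of $D_t$. Put $t_1=\sqrt s/(60\gamma)$. We may assume $t_0<t_1$, since otherwise the bound is trivial.

Fix $t\in[t_0,t_1]$ and $|T|=s$. Suppose two points of $D_t$ agree outside $T$. Their nearest points in $D$ then differ by at most $2t$ outside $T$, and hence by at most $4\gamma t$ on $T$, by Lemma 4.1. So each slice of $D_t$ parallel to $\mathbb R^T$ has diameter at most $6\gamma t$.

Let $h\ge0$ be Lipschitz and supported in $D_t$. Pick a point $a$ in a nonempty slice. Integrating by parts over the affine space containing that slice gives
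$$s\int h=-\int(z-a)_T'\nabla_Th\le6\gamma t\int\|\nabla_Th\|.$$
Now integrate over the other coordinates and average over $T$. Since $\mathbb E_T\|\nabla_Th\|\le\sqrt{s/n}\,\|\nabla h\|$, we obtain
$$\sqrt{ns}\int h\le6\gamma t\int\|\nabla h\|.$$

Take $h=f\varphi$, where $\varphi$ is the Gaussian density and $f\ge0$ is Lipschitz and supported in $D_t$. On $D_t$ we have $\|\nabla\varphi\|\le5\sqrt n\,\varphi$. Also $30\gamma t\sqrt n\le\sqrt{ns}/2$. Therefore, with Gaussian expectations,
$$\sqrt{ns}\;\mathbb Ef\le12\gamma t\;\mathbb E\|\nabla f\|.$$

For $t_0\le\tau<t$, let $f$ equal one on $D_\tau$ and decrease linearly with the distance from $D$, reaching zero at distance $t$. With $\lambda=\sqrt{ns}/(12\gamma)$, the last inequality gives
$$V(t)\ge V(\tau)\Big(1+\lambda\,\frac{t-\tau}{t}\Big).$$
Multiply these inequalities over a partition of $[t_0,t_1]$ and let its mesh tend to zero. By (5),
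$$1\ge V(t_1)\ge(t_1/t_0)^\lambda\,2^{-M-2}.$$
This is the claimed bound. ∎

### 4.5. Proof of Theorem 2.3(b)

In this subsection $B$ is the Euclidean unit ball. By (3), we may assume $\gamma\ge40$.

**Lemma 4.5.** *There is a convex body $A\subset[-1,1]^n$ with $\mathrm{vol}(A+tB)\le e^{\pi t\sqrt n}\,\mathrm{vol}(A)$ for all $t\ge0$.*

*Proof.* The function $f(z)=\prod_i\cos^2(\pi z_i/2)$ is a log-concave probability density on the cube. By Cauchy–Schwarz,
$$\int\|\nabla f\|\le\Big(\int f\,\|\nabla\log f\|^2\Big)^{1/2}=\pi\sqrt n.$$
By the coarea formula, some set $A=\{f\ge a\}$ with $0<a<1$ has surface area at most $\pi\sqrt n\,\mathrm{vol}(A)$. This set is convex. By the Brunn–Minkowski inequality, $t\mapsto\log\mathrm{vol}(A+tB)$ is concave. Its derivative at zero is at most $\pi\sqrt n$. ∎

*The sets $S_{\rho,j}$.* Take $|\mathcal U|\le(3/\xi)^n$. Fix $\rho$, and put
$$A_\rho=\frac{\rho}{6\sqrt s}A,\qquad A_\rho^+=A_\rho+(K_\rho\cup\{0\}).$$
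Every member of $K_\rho$ has an entry of magnitude at least $\rho/(2\sqrt{2s})$. Entries of members of $A_\rho-A_\rho$ have magnitude at most $\rho/(3\sqrt s)$. So these two sets are disjoint.

Draw independent uniform points $c_1,c_2,\dots$ from a box containing $\mathcal U-A_\rho^+$. For $u\in\mathcal U$, let $j(u)$ be the first index with $u-c_j\in A_\rho^+$. Define
$$S=\{u\in\mathcal U:\ u-c_{j(u)}\in A_\rho\}.$$
Suppose that $u,\tilde u\in S$ and $u-\tilde u\in K_\rho$. As $K_\rho$ is symmetric, $\tilde u-c_{j(u)}\in A_\rho^+$, and so $j(\tilde u)\le j(u)$. Exchanging the two points gives $j(u)=j(\tilde u)$. Then $u-\tilde u\in A_\rho-A_\rho$, a contradiction. Thus $S$ has no difference in $K_\rho$.

Each $u\in\mathcal U$ lies in $S$ with probability $\beta=\mathrm{vol}(A_\rho)/\mathrm{vol}(A_\rho^+)$. The set $K_\rho\cup\{0\}$ is covered by $\binom n{2s}(5\gamma)^{2s}$ balls of radius $21\rho/\gamma$. Lemma 4.5 and (3) give
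$$\beta^{-1}\le\binom n{2s}(5\gamma)^{2s}e^{126\pi\sqrt{ns}/\gamma}\le e^{C\sqrt{ns}/\gamma}.$$
Since $\xi\ge2^{-n}$, we also have $\log\log(2|\mathcal U|)\le C\log n\le C\sqrt{ns}/\gamma$. The covering principle therefore supplies sets $S_{\rho,j}$ whose index takes $C\sqrt{ns}/\gamma$ bits. There are at most $\log_2(1/\xi)$ scales.

*The vectors $h_j$.* A uniform unit vector $h$ satisfies $h'u\ge3\kappa$ with probability at least $cn^{-1/2}(1-9\kappa^2)^{(n-1)/2}$, because a spherical cap has at least the area of its flat base. By the covering principle, the index of $h_j$ takes $C(\kappa^2n+\log n)$ bits. The total memory is therefore as stated.

*Correctness.* Suppose that two representations of a frame have the same summary, and that their sparse parts differ by more than $\gamma\xi$. Let $u,\tilde u$ be the unit vectors chosen by the encoder. Subtracting the representations gives
$$au-\tilde a\tilde u=x+w,$$
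where $|a|,|\tilde a|\le1$, $x$ is $2s$-sparse, $\|x\|>\gamma\xi$ and $\|w\|\le2\xi$.

Choose $v=\pm\tilde u$ with $u'v\ge0$, and write $\tilde a\tilde u=bv$. Taking the inner product with $u+v$ gives
$$(a-b)(1+u'v)=(u+v)'(x+w).$$
Hence $|a-b|\le2\kappa\|x\|+2\|w\|\le6\|x\|/\gamma$. It follows that $\|a(u-v)-x\|\le8\|x\|/\gamma$, and in particular $a\ne0$. With $x_1=x/a$, we get
$$\|u-v-x_1\|\le8\|x_1\|/\gamma,\qquad\|x_1\|>\gamma\xi. \tag{7}$$

On the support of $x_1$, the vector $u-v$ has norm at most $2\kappa$. So (7) gives $\|x_1\|\le2.5\kappa$. Consequently $\|u-v\|\le3\kappa$ and $\xi\le\kappa$.

The common vector $h_j$ satisfies $h_j'(u+\tilde u)\ge6\kappa-2\xi\ge4\kappa$. Thus $\|u+\tilde u\|\ge4\kappa$, which forces $v=\tilde u$. Passing to the net points in (7) gives
$$\|u^\circ-\tilde u^\circ-x_1\|\le10\|x_1\|/\gamma.$$
Since $\gamma\xi<\|x_1\|\le1$, one of the scales satisfies $\rho\le\|x_1\|\le2\rho$. For this scale, $u^\circ-\tilde u^\circ\in K_\rho$. But both points lie in the same set $S_{\rho,j}$, a contradiction.

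Every representation that the decoder can select therefore satisfies (2). ∎
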